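\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,mathtools,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtcolorbox{callout}{colback=black!3,colframe=black,boxrule=0.8pt,arc=4pt}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\pool}{\hat{\theta}_{\mathrm{pool}}}
\DeclareMathOperator{\cov}{\mathsf{Cov}}
\allowdisplaybreaks

\title{How much can generative AI models learn from each other's outputs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that train on one another's outputs gain indirect access to one another's private data. For linear regression, Vu, Reeves and Wenger computed the limiting variance of this process under a spectral radius hypothesis and compared it numerically with pooling all the real data. We determine how close to pooling the process can get. Suppose that $K$ models together publish, in each generation, $m$ times as much synthetic data as there is real data. The best achievable worst-case excess variance, relative to pooling, is within a factor of $8$ of
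\[
\frac1m+\min\Big\{\sqrt{\frac{27K}{128\,m}},\ \frac34\Big(\frac Km\Big)^{2/3}\Big\},
\]
and none of the three coefficients can be lowered. An explicit workflow meets this bound at every generation, for every design and with no spectral hypothesis. The lower bound covers all time-varying training weights and synthetic features. We also show that models prompted only with their own real features have worst-case excess of order $\sqrt K$, however much they publish.
\end{abstract}

\section{Introduction}

Text produced by one generative model can be scraped from the web and used to train another. This creates a channel between developers who never share their training sets. \citet{vu} proposed a tractable model of that channel. In it, $K$ entities repeatedly fit a linear regression to their private data, to public data, and to the latest synthetic data released by all $K$ models. Their main result (Theorem~3 there) concerns weights and synthetic features that are constant in time. It states that if a certain $Kd\times Kd$ matrix has spectral radius below one, then the bias vanishes and the covariance converges to a limit given by a Lyapunov equation.

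The natural benchmark for this limit is the least squares fit to all the real data. \citeauthor{vu} make that comparison numerically on an example with four entities. Their theorem does not say how large the gap can be, how it scales with $K$, or how the weights and prompts should be chosen in general. We answer these questions in their model.

\para{Contributions.} Let $m$ be the ratio of synthetic data per generation to real data. We
\begin{itemize}
\item Construct a workflow that is unbiased and convergent for every design. Its covariance has a closed form and is at most $1+\Phi(K,m)$ times the pooled covariance at every generation, where $\Phi$ is the expression in the abstract (Theorem~\ref{thm:upper}).
\item Prove that no workflow can guarantee a long-run excess below $\Phi/8$, even if it changes over time and is tailored to the design. We also show that $\Phi$ is asymptotically exact in three regimes (Theorem~\ref{thm:main}).
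\item Determine the optimal excess, up to constants, for the family of prompts for which \citeauthor{vu} proved convergence (Theorem~\ref{thm:anchored}). We also remove their restriction on the weights and give an explicit spectral gap (Lemma~\ref{lem:gap}).
\end{itemize}
The rates come from a trade-off. A large weight on real data leaves each model too close to its own private sample. A small weight lets sampling noise build up in the shared synthetic data. In the worst case, the two errors can both be small only when $m\gg K$.

\section{Related Work}

\para{Model collapse and optimal mixing.} A single model degrades when retrained only on its own samples \citep{shumailov}. Retaining real data can prevent this \citep{bertrand,gerstgrasser,dey}. \citet{he} and \citet{garg} find optimal mixing weights for one model that receives fresh real data in each round. In our setting no new real data arrive, and the difficulty is that the existing data are split among entities.

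\para{Interacting models.} The closest work is \citet{vu}, whose model and benchmark we adopt. \citet{wu} allow a directed interaction graph and characterize through its topology whether a risk ratio stays bounded. \citet{wei} give sufficient conditions for local stability on weighted graphs and bound the diversity of the models at a fixed point. \citet{zhang} study two coupled models under human curation. These papers ask whether a given system is stable or collapses. We optimize the size of the error over all workflows, and we know of no earlier lower bound of this kind for interactive training.

\para{Distributed estimation.} \citet{liu} showed that KL-averaging of local maximum likelihood estimates recovers the global one in a full exponential family. \citet{han} analyzed the version that uses samples from the local models. The first generation of our workflow is a regression instance of their idea, and our prompts are chosen to keep the same moment identity in later generations. The resulting update resembles the opinion dynamics of \citet{friedkin}, and a related linear fixed-point equation appears in \citet{wei}. The build-up of communication noise under repeated averaging is well known in the consensus literature \citep{xiao,kar}.

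\section{Formalizing Interactive Training on a Budget}\label{sec:formal}

\para{Notation.} We write $\bar\alpha=1-\alpha$, and likewise for $\beta$ and $\lambda$. The pseudoinverse is $A^+$, the positive semidefinite order is $\preceq$, and $\|\cdot\|$ is the Euclidean or operator norm.

\para{Real data.} There are $K\ge2$ entities. Entity $k$ holds private data $(\tilde X_k,\tilde y_k)$, and all of them hold public data $(X_*,y_*)$. Features are deterministic vectors in $\mathbb R^d$. Labels are independent with $y\mid x\sim\normal(x^\top\theta,\sigma^2)$, where $\sigma>0$. The \emph{design} consists of the matrices $\tilde S_k=\tilde X_k^\top\tilde X_k$ and $S_*=X_*^\top X_*$. Each may be singular, and we require only that
\[
\Sigma\coloneqq S_*+\textstyle\sum_k\tilde S_k\succ0 .
\]
The least squares fit $\pool$ to all real data is unbiased, with covariance $\sigma^2\Sigma^{-1}$.

\para{Interactive training workflow.} We use the process of \citet{vu}. A \emph{workflow} is a deterministic choice of weights $\alpha_t,\beta_t\in[0,1]$ for $t\ge0$, with $\alpha_0=0$, and of synthetic features (prompts) $X_{tk}$ for $t\ge1$. At generation $t\ge 1$, entity $k$ publishes $X_{tk}$ with labels $y_{tk}\sim\normal(X_{tk}\htheta_{t-1,k},\sigma^2\Id)$, drawn with fresh noise. Put
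\[
S_{tk}=X_{tk}^\top X_{tk},\qquad W_t=\textstyle\sum_kS_{tk},\qquad v_t=\sum_kX_{tk}^\top y_{tk},
\]
with $W_0=0$ and $v_0=0$. Each entity then computes the minimum norm weighted least squares fit
\begin{equation}\label{eq:update}
\begin{aligned}
\htheta_{tk}&=G_{tk}^+\Big(\bar\alpha_t\beta_t\tilde X_k^\top\tilde y_k+\bar\alpha_t\bar\beta_tX_*^\top y_*+\frac{\alpha_t}Kv_t\Big),\\
G_{tk}&=\bar\alpha_t\beta_t\tilde S_k+\bar\alpha_t\bar\beta_tS_*+\frac{\alpha_t}KW_t .
\end{aligned}
\end{equation}
A workflow has \emph{budget} $m>0$ if $W_t\preceq m\Sigma$ for all $t$. For example, using every real feature vector $m$ times per generation gives $W_t=m\Sigma$.

\para{Excess variance.} The long-run \emph{excess} of a workflow on a design is
\[
\cE=\sup_{\theta}\ \limsup_{t\to\infty}\ \max_k\ \frac1{\sigma^2}\Big\|\Sigma^{1/2}\,\E\big[(\htheta_{tk}-\theta)(\htheta_{tk}-\theta)^\top\big]\Sigma^{1/2}\Big\|-1 .
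\]
Thus $1/(1+\cE)$ is the relative efficiency of \citeauthor{vu}, taken for the worst entity and the worst quadratic loss. Our object of study is
\[
\cE^*_d(K,m)=\sup_{\text{designs in }\mathbb R^d}\ \ \inf_{\text{workflows with budget }m}\cE .
\]
The infimum is inside, so the workflow may depend on the whole design.

\section{Theory}\label{sec:theory}

All proofs are in Appendix~\ref{app:proofs}. Throughout, we set
\[
\ell=\frac Km,\qquad \Phi(K,m)=\frac1m+\min\Big\{\sqrt{\frac{27\,\ell}{128}},\ \frac34\,\ell^{2/3}\Big\},\qquad A_k=\tilde S_k+\frac1KS_* .
\]
Note that $\sum_kA_k=\Sigma$.

\para{Prompting From the Training Mixture.} For $r>0$, define the \emph{mixture workflow} by
\begin{gather}
\beta_t=\frac K{K+1}\quad(t\ge0),\qquad \frac{\alpha_t}{\bar\alpha_t}=\frac{K^2r}{(K+1)m}\quad(t\ge1),\label{eq:weights}\\
S_{1k}=mA_k,\qquad S_{tk}=\frac{m\,(A_k+r\Sigma)}{1+Kr}\quad(t\ge2).\label{eq:prompts}
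\end{gather}
It has $W_t=m\Sigma$. The value of $\beta_t$ makes the public data count once in total across the $K$ entities. Rule \eqref{eq:prompts} says that $S_{t+1,k}$ is proportional to $G_{tk}$, so each entity chooses prompts that match the weighted dataset it has just trained on. It needs no other entity's private data to do so.

\begin{callout}
\begin{theorem}\label{thm:upper}
For every design, every $t\ge1$ and every $k$, the mixture workflow has $\E[\htheta_{tk}]=\theta$ and
\[
\sigma^{-2}\cov(\htheta_{tk})=\Sigma^{-1}+(A_k+r\Sigma)^{-1}\big(R_k+r^2n_t\Sigma\big)(A_k+r\Sigma)^{-1},
\]
where
\[
R_k=\tilde S_k+\frac{S_*}{K^2}-A_k\Sigma^{-1}A_k,\qquad n_t=\frac{1-\tau^{2t}}{m(1-\tau^2)},\qquad \tau=\frac{Kr}{1+Kr}.
\]
Choose $r=\ell^{-1/3}$ if $\ell\le27/512$, and $r=\sqrt{2/(3\ell)}$ otherwise. Then
\[
\cov(\htheta_{tk})\preceq\big(1+\Phi(K,m)\big)\cov(\pool)\qquad\text{for all }t\ge1\text{ and all }k.
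\]
\end{theorem}
\end{callout}

The term $R_k$ measures how much entity $k$ overweights its own sample, and $n_t$ is the accumulated sampling noise. The weights and the bound depend on $K$ and $m$ alone. Since the bound is a matrix inequality, it controls the mean squared error and the prediction error on every entity's task at once.

\para{Optimal Relative Efficiency.} Other workflows could anneal or alternate the weights, silence some entities, or adapt the prompts to the design. Our main result limits what all such choices can gain.

\begin{callout}
\begin{theorem}\label{thm:main}
For all $K\ge2$, $d\ge1$ and $m>0$,
\[
\tfrac18\,\Phi(K,m)\le\cE_d^*(K,m)\le\Phi(K,m).
\]
Moreover, $\cE_d^*/\Phi\to1$ in each of the following regimes:
\begin{enumerate}
\item[(i)] if $m/K\to\infty$, then $\cE_d^*\sim\frac34(K/m)^{2/3}$, uniformly in $d$;
\item[(ii)] if $K/m\to\infty$, $Km\to\infty$ and $d=1$, then $\cE_d^*\sim\sqrt{27K/(128m)}$;
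\item[(iii)] if $Km\to0$, then $\cE_d^*\sim1/m$, uniformly in $d$.
\end{enumerate}
\end{theorem}
\end{callout}

With equal amounts of real and synthetic data, the best worst-case relative efficiency is therefore of order $K^{-1/2}$. Keeping it bounded away from zero requires $m$ of order $K$. To guarantee a small excess $\varepsilon$, a budget $m\sim K(3/(4\varepsilon))^{3/2}$ is necessary and sufficient.

The weights have to adapt to the number of entities. In regime (ii), Theorem~\ref{thm:upper} uses $\bar\alpha\sim\sqrt{3m/(2K)}$. The choice $\alpha=\beta=1/2$ is the best one in the four-entity example of \citet{vu}. However, when $K\ge3$ and $K>4m$, there is a design on which it has excess at least $K/(16m)$ whatever the prompts (Appendix~\ref{app:main}). In regime (ii), this is the square of the optimal order.

\para{Prompting From Real Data Only.} Call a workflow \emph{anchored} if
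\[
S_{tk}=\gamma_t\big(\lambda_t\tilde S_k+\bar\lambda_tS_*\big),\qquad\gamma_t\ge0,\quad\lambda_t\in[0,1].
\]
When the parameters are constant for $t\ge1$, we drop the index $t$. The estimates then follow a linear recursion whose matrix $\bm Q$ has $(k,j)$ block $\frac\alpha KG_k^+S_j$. Theorem~3 of \citet{vu} assumes that every $G_k$ is invertible and that $\bm Q$ has spectral radius below one. Their Lemma~1 verifies the latter for anchored workflows with $\alpha<1$ and $0<\beta\le\lambda$. The restriction $\beta\le\lambda$ can be removed.

\begin{lemma}\label{lem:gap}
Consider a constant anchored workflow with $0<\alpha<1$, $0<\beta\le1$, $\gamma>0$ and every $G_k$ invertible. Let $c=\gamma^{-1}\min\{\beta/\lambda,\bar\beta/\bar\lambda\}$, omitting a ratio whose denominator is zero. Then every eigenvalue $\omega$ of $\bm Q$ is real and
\[
0\le\omega\le1-\frac{\bar\alpha c}{\alpha+(K+1)\bar\alpha c}.
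\]
\end{lemma}

Their spectral hypothesis therefore holds, with a gap that does not depend on the design, unless $\beta=1>\lambda$. That exception is real: if all the data are public, $\bm Q$ then has the eigenvalue one. Although anchored workflows converge, they can remain far from the pooled estimator. Define $\cE_d^{\rm anc}$ like $\cE_d^*$, with the infimum restricted to anchored workflows, which may vary in time.

\begin{callout}
\begin{theorem}\label{thm:anchored}
Let $\Psi(K,m)=1/m+\sqrt{K(1+1/m)}$. For all $K\ge2$, $d\ge1$ and $m>0$,
\[
\tfrac1{26}\,\Psi(K,m)\le\cE_d^{\rm anc}(K,m)\le3\,\Psi(K,m).
\]
\end{theorem}
\end{callout}

Anchored prompts are thus optimal up to constants when $m\le1$. Beyond that point their worst-case excess stays of order $\sqrt K$, while that of the mixture workflow tends to zero. The reason is double counting. An entity with a large dataset publishes more, and it also moves less toward the others. When the design matrices are multiples of the identity, the system in effect weights each entity by the square of its share of the data.

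\section{Discussion}

\para{Limitations.} We work in the linear model of \citet{vu}, with deterministic features, weights shared by all entities, and only the latest synthetic data in each update. The lower bounds do not cover entities that store older synthetic data or choose individual weights. They concern the accuracy that can be sustained, and an isolated generation can do better. For instance, taking $\alpha_1=1$ in the mixture workflow gives excess $1/m$ at $t=1$. Finally, the exact constant in regime (ii) is proved only for $d=1$. It is therefore optimal among dimension-free bounds, but for fixed $d\ge2$ we determine only the order in that regime.

\para{Conclusions and Future Work.} In this model, synthetic data can transfer almost all the value of private data, but a guarantee for every design needs $m\gg K$ and prompts that go beyond each entity's real features. Natural next steps are to find the exact value of $\cE_d^*$ between the three regimes and to test mixture prompting on language models.

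\appendix
\section{Proofs for results in Section~\ref{sec:theory}}\label{app:proofs}

By rescaling the labels, we take $\sigma=1$. When $W_t$ is invertible, let $u_t=W_t^{-1}v_t$ be the least squares fit to the synthetic data of generation $t$. Then
\begin{equation}\label{eq:u}
u_t=W_t^{-1}\sum_kS_{tk}\htheta_{t-1,k}+w_t,\qquad w_t\sim\normal(0,W_t^{-1}),
\end{equation}
and $w_t$ is independent of the real data and of all earlier noise.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $b_k=\tilde X_k^\top\tilde y_k+X_*^\top y_*/K$, so that $\sum_kb_k=\Sigma\pool$. With the weights \eqref{eq:weights} and $W_t=m\Sigma$, the normal equations of \eqref{eq:update} are
\begin{equation}\label{eq:normal}
A_k\htheta_{0k}=b_k,\qquad (A_k+r\Sigma)\htheta_{tk}=b_k+r\Sigma u_t\quad(t\ge1).
\end{equation}
The first holds even for singular $A_k$, because $b_k$ lies in its range. Substituting \eqref{eq:prompts} and \eqref{eq:normal} into \eqref{eq:u} gives
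\[
u_1=\pool+w_1,\qquad u_{t+1}=(1-\tau)\pool+\tau u_t+w_{t+1}.
\]
Hence $\zeta_t=u_t-\pool=\sum_{s=1}^t\tau^{t-s}w_s$ is centered, is independent of the real data, and has covariance $n_t\Sigma^{-1}$. By \eqref{eq:normal},
\[
\htheta_{tk}=\pool+(A_k+r\Sigma)^{-1}\big(b_k-A_k\pool+r\Sigma\zeta_t\big).
\]
We have $\E[b_k]=A_k\theta$, $\cov(b_k)=\tilde S_k+S_*/K^2$ and $\cov(b_k,\pool)=A_k\Sigma^{-1}$. So $b_k-A_k\pool$ is centered, is uncorrelated with $\pool$, and has covariance $R_k$. This proves the formulas for the mean and covariance.

For the bound, note that $R_k\preceq A_k-A_k\Sigma^{-1}A_k$, that $\Sigma^{-1/2}A_k\Sigma^{-1/2}$ has its spectrum in $[0,1]$, and that
\[
n_t\le\frac{(1+Kr)^2}{m(1+2Kr)}\le\frac1m+\frac{\ell r}2 .
\]
Therefore
\[
\big\|\Sigma^{1/2}\cov(\htheta_{tk})\Sigma^{1/2}\big\|-1\le\frac1m+\max_{0\le s\le1}\frac{s(1-s)+\ell r^3/2}{(s+r)^2}.
\]
For $r=\ell^{-1/3}$, the maximum is at most $1/(4r^2)+\ell r/2=\frac34\ell^{2/3}$. For $r=\sqrt{2/(3\ell)}$ we have $\ell r^3/2=r/3$, and the identity
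\[
3(s+r)^2-8r(s+r/3)=3(s-r/3)^2
\]
bounds the maximum by $3/(8r)=\sqrt{27\ell/128}$. The first bound is at most the second exactly when $\ell\le27/512$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bound follows from Theorem~\ref{thm:upper}. For the lower bounds we use designs with \emph{shares} $p_1,\dots,p_K\ge0$, by which we mean
\[
S_*=0,\qquad\tilde S_k=p_k\Id,\qquad\textstyle\sum_kp_k=1 .
\]
Then $\Sigma=\Id$, the vectors $b_k=\tilde X_k^\top\tilde y_k\sim\normal(p_k\theta,p_k\Id)$ are independent, and $\pool=b\coloneqq\sum_kb_k$.

\paragraph{Reduction.} Fix such a design and a workflow with budget $m$ and excess $\cE<\Delta<\infty$. Each $\htheta_{tk}$ is a linear function of $b_1,\dots,b_K$ plus independent centered noise. Its covariance does not depend on $\theta$, and its mean is $\cov(\htheta_{tk},b)\,\theta$. Put $e_{tk}=\htheta_{tk}-b$, so that the bias is $\cov(e_{tk},b)\,\theta$. The limit superior of the norm of the bias is bounded uniformly in $\theta$, so by scaling it is zero. Hence $\cov(e_{tk},b)\to0$ and $\cov(\htheta_{tk})=\Id+\cov(e_{tk})+o(1)$. For all large $t$ and all $k$, it follows that
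\begin{equation}\label{eq:small}
\cov(e_{tk})\preceq\Delta\Id,\qquad\cov(\htheta_{tk})\preceq(1+\Delta)\Id .
\end{equation}
Since $\htheta_{tk}$ lies in the range of $G_{tk}$ and $\cov(\htheta_{tk},b)\to\Id$, every $G_{tk}$ is invertible for large $t$. From now on we set $\theta=0$.

Suppose first that $p_1=0$. For large $t$, the matrix $G_{t1}=\alpha_tW_t/K$ is invertible and $\htheta_{t1}=u_t$. So $\cov(e_{t1})\succeq W_t^{-1}\succeq\Id/m$ by \eqref{eq:u}. This shows that
\begin{equation}\label{eq:oneoverm}
\cE_d^*(K,m)\ge1/m .
\end{equation}

In all remaining cases the shares will be positive and will satisfy
\begin{equation}\label{eq:nondeg}
\Delta<1/p_j-1\quad\text{for some }j .
\end{equation}
Then $\alpha_tW_t$ is invertible for large $t$. Indeed, let $x$ be a unit vector in its kernel. Then $\alpha_tx^\top v_t=0$, and $\bar\alpha_t\beta_t>0$ because $G_{tj}$ is invertible. The normal equations give $x^\top\htheta_{tj}=x^\top b_j/p_j$, whose variance $1/p_j$ contradicts \eqref{eq:small}. We may therefore set $\Gamma_t=(K\bar\alpha_t\beta_t/\alpha_t)W_t^{-1}\succeq0$ and write \eqref{eq:update} as
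\begin{equation}\label{eq:iso}
\htheta_{tk}=B_{tk}(u_t+\Gamma_tb_k),\qquad B_{tk}=(\Id+p_k\Gamma_t)^{-1}.
\end{equation}

\paragraph{Information in the synthetic data.} Write $u_t=\sum_kC_{tk}b_k+\zeta_t$, where the $C_{tk}$ are deterministic and $\zeta_t$ is independent of the real data. Let $N_t=\cov(\zeta_t)\succeq W_t^{-1}\succ0$. Given fixed vectors $x_1,\dots,x_K$, define
\begin{gather*}
h_t=\sum_kC_{tk}x_k,\qquad f_t=\sum_kS_{t+1,k}B_{tk}\Gamma_tx_k,\\
L_t=\|N_t^{-1}h_t\|,\qquad\varepsilon_t=\|W_{t+1}^{-1/2}f_t\| .
\end{gather*}
The vector $h_t$ is the change in $u_t$ when each $b_k$ is shifted by $x_k$. The next lemma says that the real data must replenish the Fisher information about this shift as fast as sampling noise erodes it.

\begin{lemma}\label{lem:drift}
If $\liminf_tL_t>0$, then $\limsup_t2\sqrt m\,\varepsilon_t/L_t\ge1$.
\end{lemma}

\begin{proof}
Let $T_t=W_{t+1}^{-1}\sum_kS_{t+1,k}B_{tk}$. By \eqref{eq:u} and \eqref{eq:iso},
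\begin{equation}\label{eq:hN}
h_{t+1}=T_th_t+W_{t+1}^{-1}f_t,\qquad N_{t+1}=T_tN_tT_t^\top+W_{t+1}^{-1}.
\end{equation}
Put
\[
J_t=h_t^\top N_t^{-1}h_t=\max_g\,(2g^\top h_t-g^\top N_tg),\qquad z_t=\|W_t^{-1/2}N_t^{-1}h_t\|\ge L_t/\sqrt m .
\]
With $g=N_{t+1}^{-1}h_{t+1}$ and $g'=T_t^\top g$, equation \eqref{eq:hN} gives
\begin{align*}
J_{t+1}&=\big(2g'^\top h_t-g'^\top N_tg'\big)+2g^\top W_{t+1}^{-1}f_t-g^\top W_{t+1}^{-1}g\\
&\le J_t+2\varepsilon_tz_{t+1}-z_{t+1}^2 .
\end{align*}
If the conclusion fails, then $2\varepsilon_t\le(1-\eta)z_t$ for some $\eta\in(0,1)$ and all large $t$. Using $z_tz_{t+1}\le(z_t^2+z_{t+1}^2)/2$, we get
\[
J_{t+1}+\tfrac12z_{t+1}^2\le J_t+\tfrac12z_t^2-\tfrac\eta2z_t^2 .
\]
Since $\liminf z_t>0$, the nonnegative sequence $J_t+z_t^2/2$ tends to $-\infty$, which is impossible.
\end{proof}

To bound $\varepsilon_t$, we will use the following fact about an invertible matrix $W$:
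\begin{equation}\label{eq:SW}
0\preceq S\preceq W\preceq m\Id\quad\Longrightarrow\quad\|W^{-1/2}S\|\le\|W^{-1/2}S^{1/2}\|\,\|S^{1/2}\|\le\sqrt m .
\end{equation}

\paragraph{Two large entities.} If $K\ge3$, take $p\in[1/K,1/2)$ and use the shares $p_1=p_2=p$ and $p_k=q\coloneqq(1-2p)/(K-2)$ for $k\ge3$. If $K=2$, take $p_1=p_2=p=q=1/2$. In both cases $0<q\le p$. Let $\chi^2=\sum_k(1/K-p_k)^2/p_k$. Then $\chi=0$ for $K=2$, and for $K\ge3$,
\begin{equation}\label{eq:chi}
\chi^2=\frac{(2p-2/K)^2}{2p(1-2p)}\le\frac{2p}{1-2p}.
\end{equation}

\begin{lemma}\label{lem:two}
Let $\Delta>\cE_d^*(K,m)$ satisfy $2p\Delta<1$. Set $a=1/(1-\sqrt{2p\Delta})$ and $\delta=a\chi\sqrt\Delta$, and suppose that $\delta<1$. Then, with $\kappa=(1-\delta)^2/(1+\delta)$,
\[
\Delta^3\ge\frac{27}{32}\,\frac{p\,\kappa^2}{a^8}\,\ell^2 .
\]
\end{lemma}

\begin{proof}
Choose a workflow with budget $m$ and excess below $\Delta$ on this design. Condition \eqref{eq:nondeg} holds because $\Delta<1/(2p)\le1/p-1$. Let $t$ be large.

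\emph{Step 1: the weight on real data is bounded.} By \eqref{eq:iso}, $e_{t1}-e_{t2}=B_{t1}\Gamma_t(b_1-b_2)$. So \eqref{eq:small} gives $2p(B_{t1}\Gamma_t)^2\preceq4\Delta\Id$. Since $pB_{t1}\Gamma_t=\Id-B_{t1}$, we obtain
\begin{equation}\label{eq:step1}
\|\Id-B_{t1}\|\le\sqrt{2p\Delta}=1-1/a .
\end{equation}
In particular, $\|\Id+p_k\Gamma_t\|\le a$ for all $k$.

\emph{Step 2: noise and disagreement add up.} By \eqref{eq:iso},
\[
V_k\coloneqq(\Id+p_k\Gamma_t)e_{tk}=(u_t-b)+\Gamma_t(b_k-p_kb).
\]
Step 1 gives $\cov(V_k)\preceq a^2\Delta\Id$ and $\cov(V_k,b)\to0$. The vector $(V_1+V_2)/2$ is $\zeta_t$ plus a function of the real data, and $(V_1-V_2)/2=\Gamma_t(b_1-b_2)/2$. The parallelogram law therefore yields
\begin{equation}\label{eq:step2}
N_t+\frac p2\Gamma_t^2\preceq\frac{\cov(V_1)+\cov(V_2)}2\preceq a^2\Delta\Id .
\end{equation}

\emph{Step 3: the synthetic data carry the signal.} Since $\sum_k(b_k-p_kb)=0$, we have $u_t-b=K^{-1}\sum_kV_k$. Hence
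\begin{gather*}
\sum_kp_k(C_{tk}-\Id)(C_{tk}-\Id)^\top\preceq\cov(u_t-b)\preceq a^2\Delta\Id,\\
\sum_kp_k(C_{tk}-\Id)=\cov(u_t-b,b)\to0 .
\end{gather*}
Fix a unit vector $x$ and take $x_k=x/K$ for every $k$. Then
\[
h_t-x=\sum_k(1/K-p_k)(C_{tk}-\Id)x+o(1).
\]
By Cauchy--Schwarz, the inner product of this sum with a unit vector $g$ is at most
\[
\chi\Big(\sum_kp_k\|(C_{tk}-\Id)^\top g\|^2\Big)^{1/2}\le\delta .
\]
So $\|h_t-x\|\le\delta+o(1)$. Put $\psi_t=\|\Gamma_tx\|$. Cauchy--Schwarz and \eqref{eq:step2} give
\[
L_t\ge\frac{h_t^\top N_t^{-1}h_t}{\|h_t\|}\ge\frac{(x^\top h_t)^2}{\|h_t\|\,x^\top N_tx}\ge\frac{\kappa-o(1)}{a^2\Delta-p\psi_t^2/2}.
\]
The last denominator is positive because $N_t\succ0$. In particular, $\liminf L_t>0$.

\emph{Step 4: little signal enters per generation.} With $B'=(\Id+q\Gamma_t)^{-1}$,
\[
Kf_t=W_{t+1}B'\Gamma_tx+(S_{t+1,1}+S_{t+1,2})(B_{t1}-B')\Gamma_tx .
\]
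Here $0\prec B_{t1}\preceq B'\preceq\Id$, so $\|B_{t1}-B'\|\le1-1/a\le a-1$. Thus \eqref{eq:SW} gives $\varepsilon_t\le a\sqrt m\,\psi_t/K$. Lemma~\ref{lem:drift} now implies
\[
1\le\frac{2a}{\kappa\ell}\,\max_{\psi\ge0}\psi\Big(a^2\Delta-\frac{p\psi^2}2\Big)=\frac{2a}{\kappa\ell\sqrt p}\Big(\frac{2a^2\Delta}3\Big)^{3/2}.
\]
Squaring proves the lemma.
\end{proof}

\paragraph{The factor $8$.} Let $\Delta>\cE_d^*$. By \eqref{eq:oneoverm}, $\Delta>1/m$, so it suffices to show that $7\Delta\ge\Phi-1/m$. If $\Delta>K/200$, then $\Delta^2>\ell/200$, and hence $7\Delta>\sqrt{27\ell/128}$.

Suppose instead that $\Delta\le K/200$. Take $p=1/2$ if $K=2$, and $p=\min\{1/3,1/(200\Delta)\}\ge1/K$ if $K\ge3$. Then $p\Delta\le1/200$ and $\chi^2\le6p$. It follows that $a\le10/9$, $\delta\le1/5$ and $\kappa\ge8/15$. Since $\frac{27}{32}(\frac8{15})^2(\frac9{10})^8>\frac1{10}$, Lemma~\ref{lem:two} gives $\Delta^3\ge p\ell^2/10$. So $\Delta^3\ge\ell^2/30$ or $\Delta^4\ge\ell^2/2000$. In either case
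\[
7\Delta\ge\min\{\ell^{2/3},\ell^{1/2}\}\ge\Phi-1/m .
\]

\paragraph{Regimes (i) and (iii).} If $\ell\to0$, then $1/m\le\ell/2$, so $\Phi\sim\frac34\ell^{2/3}\to0$. Fix $p'\in[1/3,1/2)$, and use $p=p'$ when $K\ge3$ and $p=1/2$ when $K=2$. By \eqref{eq:chi}, $\chi$ is bounded independently of $K$. Apply Lemma~\ref{lem:two} with $\Delta\downarrow\cE_d^*\le\Phi$. As $\ell\to0$, both $a$ and $\kappa$ tend to one uniformly in $K$ and $d$, so
\[
\liminf\cE_d^*/\ell^{2/3}\ge(27p'/32)^{1/3}.
\]
Letting $p'\uparrow1/2$ proves (i). If $Km\to0$, then $\sqrt\ell=\sqrt{Km}/m=o(1/m)$, and \eqref{eq:oneoverm} proves (iii).

\paragraph{Regime (ii).} Here $K\to\infty$ and $\Phi\sim\sqrt{27\ell/128}\to\infty$, so the following lemma suffices.

\begin{lemma}\label{lem:one}
For all $K\ge2$ and $m>0$, we have $1+\cE_1^*(K,m)\ge\sqrt{27(K-1)/(128m)}$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and define $p>0$ by $p^2=2m/(27(1-\eta)(K-1))$. We show that $1+\cE_1^*\ge1/(8p)$, and the lemma follows on letting $\eta\downarrow0$. Suppose not. Then $p<1/8$, and we can choose $\Delta>\cE_1^*$ with $1+\Delta<1/(8p)$. Use the shares $p_1=p$ and $p_k=q\coloneqq(1-p)/(K-1)$ for $k\ge2$, and take a workflow with budget $m$ and excess below $\Delta$. Condition \eqref{eq:nondeg} holds with $j=1$.

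Since $d=1$, induction on \eqref{eq:update} shows that each $\htheta_{tk}$ is noise plus a combination of the $b_j/p_j$ with nonnegative coefficients summing to at most one. By \eqref{eq:u}, the same holds for $u_t$. Take $x_1=0$ and $x_k=q$ for $k\ge2$. Then $h_t$ is the total coefficient in $u_t$ of the $b_j/p_j$ with $j\ge2$, so $h_t\in[0,1]$.

Let $t$ be large, and write $B=B_{t1}$ and $\xi=1-Bh_t\in[0,1]$. In $\htheta_{t1}$, the terms with $j\ge2$ have total coefficient $1-\xi$. Because the bias vanishes, $b_1/p$ has coefficient $\xi+o(1)$. So \eqref{eq:small} gives $(\xi+o(1))^2/p+B^2N_t\le1+\Delta$, and for large $t$,
\[
\xi^2+pB^2N_t\le1/8 .
\]
In particular, $\xi^2<1/8$ and $\xi<1/2$. Using $B\ge1-\xi$, we get
\[
L_t=\frac{(1-\xi)B}{B^2N_t}\ge\frac{p(1-\xi)^2}{1/8-\xi^2}\ge2p,\qquad\Gamma_t=\frac{1-B}{pB}\le\frac\xi{p(1-\xi)} .
\]
Also $\varepsilon_t\le\sqrt m\,q\Gamma_t\le\sqrt m\,\Gamma_t/(K-1)$ by \eqref{eq:SW}. Therefore
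\[
\frac{2\sqrt m\,\varepsilon_t}{L_t}\le(1-\eta)\,\frac{27\,\xi\,(1/8-\xi^2)}{(1-\xi)^3}\le1-\eta,
\]
where the last step uses
\[
(1-\xi)^3-27\xi(1/8-\xi^2)=(1-4\xi)^2(1+13\xi/8)\ge0 .
\]
This contradicts Lemma~\ref{lem:drift}.
\end{proof}

The proof of Theorem~\ref{thm:main} is complete. \qed

\paragraph{Balanced weights.} We also verify the claim made after Theorem~\ref{thm:main}. Let $K\ge3$ and $\ell>4$. Give two entities the share $p=2/\ell<1/2$ and divide the rest equally. Suppose that a workflow with budget $m$ and $\alpha_t=\beta_t=1/2$ for $t\ge1$ has $\cE<\Delta<\ell/16$. Then $2p\Delta<1/4$, so \eqref{eq:nondeg} holds. So does \eqref{eq:step1}, whose proof did not use $p\ge1/K$. But $\Gamma_t=\frac K2W_t^{-1}\succeq\Id/p$, which gives $\|\Id-B_{t1}\|\ge1/2$ and contradicts \eqref{eq:step1}.

\subsection{Proof of Theorem~\ref{thm:anchored}}

\paragraph{Upper bound.} Use the weights \eqref{eq:weights} with $S_{tk}=mA_k$ for all $t\ge1$. This workflow is anchored with $\lambda_t=K/(K+1)$, and it has $W_t=m\Sigma$. Equations \eqref{eq:normal} and $u_1=\pool+w_1$ still hold, so by induction every $\htheta_{tk}$ with $t\ge1$ is unbiased. The recursion started from $u_1$ is equivariant under linear changes of coordinates, and we may assume $\Sigma=\Id$.

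Let $F_k=A_k(A_k+r\Id)^{-1}$ and $H=\sum_kA_kF_k\preceq\Id$. Since $rF_k=A_k-A_kF_k$,
\[
u_{t+1}=\sum_kF_kb_k+(\Id-H)u_t+w_{t+1}.
\]
The convex function $s\mapsto s^2/(s+r)$ on $[0,\infty)$ lies above its tangent at $1/K$. Applying this to each $A_k$ and using $\sum_kA_k=\Id$ gives $H\succeq\Id/(1+Kr)$. With $F=K^{-1}\sum_kF_k$, Jensen's inequality gives
\[
\cov\Big(\sum_kF_kb_k\Big)=\sum_kF_k\tilde S_kF_k+FS_*F\preceq\sum_kF_kA_kF_k\preceq H .
\]
Let $M=1+1/m$. Summing the geometric series, we find
\[
\lim_t\cov(u_t)\preceq H^{-1}+\frac1m(2H-H^2)^{-1}\preceq M(1+Kr)\Id .
\]
Finally, $\htheta_{tk}=(A_k+r\Id)^{-1}b_k+r(A_k+r\Id)^{-1}u_t$. The first term has covariance at most $A_k(A_k+r\Id)^{-2}\preceq\Id/(4r)$. Hence $1+\cE\le1/(2r)+2M(1+Kr)$. Taking $r=1/(2\sqrt{KM})$ gives
\[
\cE\le1+2/m+2\sqrt{KM}\le3\Psi .
\]

\paragraph{Lower bound.} Let $n=K-1$ and $s=2\sqrt n$. Use the shares $p_1=s/(s+n)$ and $p_k=1/(s+n)$ for $k\ge2$. The vector $Z=\sum_kp_kb_k/\sum_kp_k^2$ has covariance $\nu\Id$, where
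\[
\nu=\frac{\sum_kp_k^3}{(\sum_kp_k^2)^2}=1+\frac{ns(s-1)^2}{(s^2+n)^2}\ge1+\frac2{25}\sqrt n .
\]
Suppose that an anchored workflow with budget $m$ has $\cE<\Delta<\frac2{25}\sqrt n$. Then \eqref{eq:nondeg} holds with $j=2$, so the reduction in Appendix~\ref{app:main} applies for all $t\ge t_0$, for some $t_0$. Here $W_t$ is a positive multiple of $\Id$ and $S_{tk}=p_kW_t$. We may thus treat $\Gamma_t$, $B_{tk}$ and $T_t=\sum_kp_kB_{tk}$ as scalars.

If $\sum_t\Gamma_t<\infty$, then $B_{tk}\to1$ and $T_t\to1$. By \eqref{eq:hN}, $N_{t+1}\succeq T_t^2N_t+\Id/m$, so the smallest eigenvalue of $N_t$ tends to infinity. Since $\cov(\htheta_{tk})\succeq B_{tk}^2N_t$, this contradicts \eqref{eq:small}.

Suppose then that $\sum_t\Gamma_t=\infty$. Let $\E_0$ denote expectation given the real data. Multiply \eqref{eq:iso} by $p_k(1+p_k\Gamma_t)$, sum over $k$, and use $\E_0u_{t+1}=\sum_kp_k\E_0\htheta_{tk}$. This gives
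\[
\E_0u_{t+1}-\E_0u_t=\Gamma_t\sum_kp_k^2\big(Z-\E_0\htheta_{tk}\big).
\]
Sum over $t_0\le t\le t_1$ and divide by $\sum_{t=t_0}^{t_1}\Gamma_t\sum_kp_k^2$. By \eqref{eq:small}, $\E_0u_{t+1}$ is bounded in $L^2$, so the left side tends to zero in $L^2$ as $t_1\to\infty$. Hence $Z$ is an $L^2$ limit of convex combinations of the vectors $\E_0\htheta_{tk}$. Each of these has covariance at most $(1+\Delta)\Id$, so $\nu\le1+\Delta$, again a contradiction.

We have shown that $\cE_d^{\rm anc}\ge\frac2{25}\sqrt{K-1}$. Also $\cE_d^{\rm anc}\ge\cE_d^*\ge\max\{1/m,\Phi/8\}$. If $m\ge1$, then
\[
\Psi\le1/m+\sqrt{2K}\le1/m+2\sqrt{K-1}\le26\,\cE_d^{\rm anc}.
\]
If $m<1$, then $\ell>2$ and
\[
\Psi\le1/m+\sqrt{2\ell}\le\sqrt{256/27}\;\Phi\le25\,\cE_d^{\rm anc}.
\]
This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $\underline S=K^{-1}\sum_kS_k$, $G_\circ=\bar\alpha\bar\beta S_*+\alpha\underline S$ and $a=\gamma\lambda/(\bar\alpha\beta)\ge0$. Then
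\[
G_k=\bar\alpha\beta\tilde S_k+G_\circ,\qquad S_k=a(G_k-G_\circ)+\gamma\bar\lambda S_* .
\]
The harmonic mean $H=(K^{-1}\sum_kG_k^{-1})^{-1}$ satisfies the standard variational formula for parallel sums \citep[cf.][]{anderson},
\begin{equation}\label{eq:harm}
x^\top Hx=\min\Big\{\frac1K\sum_kx_k^\top G_kx_k\ :\ \frac1K\sum_kx_k=x\Big\},
\end{equation}
with the minimum attained at $x_k=G_k^{-1}Hx$. Taking $x_k=x$ shows that $H\preceq K^{-1}\sum_kG_k$. Convexity and $G_k\succeq G_\circ\succeq0$ show that $H\succeq G_\circ$. So the symmetric matrix $\Lambda=a(H-G_\circ)+\gamma\bar\lambda S_*$ satisfies $0\preceq\Lambda\preceq\underline S$.

Let $\omega\ne0$ be an eigenvalue of $\bm Q$, with complex eigenvector $(z_1,\dots,z_K)$. The equations $\omega G_kz_k=\frac\alpha K\sum_jS_jz_j$ show that $G_kz_k$ equals a common vector $g\ne0$. Put $z=K^{-1}\sum_kz_k=H^{-1}g$. Substituting the expression for $S_j$ gives $\omega Hz=\alpha\Lambda z$. Hence $\omega$ is real and
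\[
0\le\omega\le\frac{\alpha\,z^*\underline Sz}{z^*Hz}.
\]
It remains to bound $H$ from below. The definition of $c$ gives $G_k\succeq\bar\alpha cS_k+\alpha\underline S$, and we have $\underline S\succeq S_k/K$. For any $x_1,\dots,x_K$ with mean $x$,
\begin{align*}
\frac1K\sum_kx_k^\top G_kx_k&\ge\alpha\,x^\top\underline Sx+\frac1K\sum_k\Big(\bar\alpha c\,x_k^\top S_kx_k+\frac\alpha K(x_k-x)^\top S_k(x_k-x)\Big)\\
&\ge\alpha\Big(1+\frac{\bar\alpha c}{\alpha+K\bar\alpha c}\Big)x^\top\underline Sx,
\end{align*}
where the second line minimizes each summand over $x_k$. By \eqref{eq:harm}, it follows that
\[
\omega\le\frac{\alpha+K\bar\alpha c}{\alpha+(K+1)\bar\alpha c},
\]
which is the stated bound. \qed

\end{document}
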